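# Learning Near-Optimal Policies at Fixed Confidence: The Exact High-Precision Sample Complexity of Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp results on policy identification keep the precision ε fixed and let the error probability δ vanish. We solve the opposite regime, ε → 0 with δ fixed or varying arbitrarily, for contextual linear bandits with Gaussian noise, any context distribution and any compact action sets. At Lebesgue-almost every parameter, the optimal expected number of samples for finding a policy with ε-optimal value is $(T_\delta+o(\log(e/\delta)))/\varepsilon$. The constant $T_\delta$ is a convexified quantile of a Gaussian quadratic form, minimized over experimental designs. No margin, gap or smoothness condition is assumed. The lower bound covers all adaptive algorithms, including those that know the context distribution. The matching algorithm does not know this distribution, and it is (ε, δ)-PAC at every parameter and every ε. The results cover both active and passive learning.

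## I. Introduction

An experimenter who tunes a personalized treatment or recommendation rule usually fixes a confidence level, say 95%, and asks how much data each further digit of precision will cost. The sharp theory of pure exploration answers a different question: it finds the coefficient of $\log(1/\delta)$ as δ → 0. At ordinary confidence levels, the terms that this limit discards can dominate [7]. Bounds that keep these terms lose constant or logarithmic factors, and generally have no matching lower bound.

We determine the exact leading term as ε → 0 in contextual linear bandits. Let $V(\theta)$ be the optimal value under the parameter θ. This function is convex, so it has a Hessian $H_\theta$ almost everywhere. Let $\mathcal A$ be the set of per-round information matrices that the learner can produce, and let $Z$ be a standard Gaussian vector. The optimal coefficient of $1/\varepsilon$ is the greatest convex minorant of
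$$
\delta\ \longmapsto\ \inf_{A\in\mathcal A,\ A\succ0}\ \Big\{\text{upper }\delta\text{-quantile of }\tfrac12 Z^\top A^{-1/2}H_\theta A^{-1/2}Z\Big\}.
$$
Theorem 1 is the lower bound. Theorem 2 matches it uniformly over $\delta\in(0,1/2]$. For example, when the arms form the unit sphere of $\mathbb R^d$, the constant is explicit and has order $d(d+\log(1/\delta))/|\theta|$. The earlier lower bound for this problem has order $d\log(1/\delta)/|\theta|$ [2].

There are two obstacles. First, an algorithm can be tuned to beat the optimal constant at a chosen parameter, so no lower bound valid at each individual parameter can be tight. Second, an optimal algorithm must use almost all of its error allowance δ, which rules out the usual confidence ellipsoids. It must also remain correct at parameters where $H_\theta$ does not exist. Our algorithm therefore tests, on successively smaller neighborhoods, whether $V$ is close to a quadratic function, and uses the curvature only after this has been certified.

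## II. Previous Work

### A. Pure exploration

Exact constants as δ → 0 are known for unstructured and linear bandits [1], [2], for problems with several correct answers [3], [4], and for infinite answer sets [5]. Jedra and Proutiere [2] also treat the unit sphere in this limit, up to constants. Vannella et al. [6] study finitely many contexts, require ε-optimality in each of them, and let δ → 0. As in their work, we describe a design by the information matrix of a context-dependent allocation, and then track it.

For fixed δ, Katz-Samuels et al. [8] add a Gaussian-width term to the asymptotic complexity of linear bandits. They prove it necessary for non-interactive maximum likelihood procedures. Li et al. [9] give instance-dependent contextual bounds, up to logarithms and a factor measuring the size of the policy class. Minimax results, of order $1/\varepsilon^2$, appear in [10]–[12]. Cho and Kallus [13] list ε-best policies with continuous contexts as a future direction. To our knowledge, no earlier result gives the leading constant at fixed δ for these problems.

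### B. Fast rates and sequential estimation

Fast rates are known under margin conditions [14], [15]. For smooth control costs, Wagenmaker et al. [16] show that a Hessian-weighted trace criterion governs the excess cost at a fixed budget, up to constants.

Several of our ideas are classical. Sizing an experiment from a pilot sample is due to Stein [17]. Stein and Wald [18] proved that sequential sampling does not improve worst-case fixed-width estimation of a normal mean with known variance, and our Bayesian argument extends that principle. Coverage probability was used as a design criterion by Sinha [19]. Le Cam [20] showed that superefficiency is confined to null sets. Our tracking rule is Blackwell's approachability strategy [21].

## III. Problem Setting

### A. Policy identification

A context is a pair $x=(\mathsf E_x,\mathsf D_x)$ of nonempty compact subsets of the unit ball of $\mathbb R^d$. They contain the features of the available *experiments* and *decisions*. Contexts are i.i.d. with an arbitrary Borel law $p$. In round $t$, the learner sees $x_t$, selects $\phi_t\in\mathsf E_{x_t}$, and observes $\theta^\top\phi_t+\xi_t$. The noises $\xi_t\sim\mathcal N(0,1)$ are independent of each other and of the contexts. Let $\mathcal F_t$ be generated by the first $t$ rounds and the learner's random seed.

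- In *active learning*, $\mathsf E_x=\mathsf D_x$ is the set of action features.
- In *passive learning*, $\mathsf E_x$ contains only the feature chosen by a fixed logging policy, whose randomization is part of the context.
- A point mass $p$ gives a linear bandit with a compact arm set.

A policy is a measurable selection $\pi(x)\in\mathsf D_x$. Define
$$
m(\pi)=\mathbb E\,\pi(x),\qquad V(\theta)=\mathbb E\max_{\phi\in\mathsf D_x}\theta^\top\phi,\qquad \Delta_\theta(\pi)=V(\theta)-\theta^\top m(\pi).
$$
The greedy policy $\pi_\theta$ maximizes $\theta^\top\phi$, with lexicographic tie-breaking. Its mean $m(\pi_\theta)$ is a subgradient of $V$ at θ.

**Definition 1.** An algorithm with stopping time τ and $\mathcal F_\tau$-measurable output $\hat\pi$ is *(ε, δ)-PAC* if, for all $\theta\in\mathbb R^d$, $\mathbb P_\theta(\tau<\infty)=1$ and $\mathbb P_\theta(\Delta_\theta(\hat\pi)>\varepsilon)\le\delta$.

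Let $\mathcal A$ be the closed convex hull of the matrices $\mathbb E[\phi(x)\phi(x)^\top]$ over measurable selections $\phi(x)\in\mathsf E_x$. Its support function is $Y\mapsto\mathbb E\max_{\phi\in\mathsf E_x}\phi^\top Y\phi$. Our only assumption on $p$ is that θ is identifiable: $\mathcal A$ contains a positive definite matrix.

### B. Regular parameters

Write $\|h\|_H^2=h^\top Hh$.

**Definition 2.** A parameter θ is *regular* if there are a vector $g$, a matrix $H_\theta\succeq0$ and a nondecreasing function ω with $\omega(0+)=0$ such that
$$
\big|V(\theta+h)-V(\theta)-g^\top h-\tfrac12\|h\|_{H_\theta}^2\big|\le\omega(s)s^2\qquad\text{whenever }|h|\le s.\tag{1}
$$

Alexandrov's theorem [22] states that a finite convex function on $\mathbb R^d$ has such an expansion at almost every point. Hence, for every $p$, almost every θ is regular. If $w\pm h$ both lie within distance $s$ of a regular θ, then
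$$
\big|V(w+h)+V(w-h)-2V(w)-\|h\|_{H_\theta}^2\big|\le4\omega(s)s^2.\tag{2}
$$

**Notations.** We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The upper δ-quantile of the chi-square law with $m$ degrees of freedom is $\chi^2_m(\delta)$. Set
$$L=\log(e/\delta),\qquad z(\delta)=\sqrt d+\sqrt{2\log(1/\delta)}.$$
For $Z\sim\mathcal N(0,I)$ and $B\succeq0$, Gaussian concentration gives
$$
\mathbb P\Big(\|Z\|_B>\sqrt{\operatorname{tr}B}+\sqrt{2\|B\|\log(1/\delta)}\Big)\le\delta.\tag{3}
$$
In particular, $\mathbb P(|Z|>z(\delta))\le\delta$.

We use two results of Prékopa [23]. Marginals of log-concave functions are log-concave, and a Gaussian measure ν satisfies $\nu(\frac12(\mathcal K+\mathcal K'))\ge\sqrt{\nu(\mathcal K)\nu(\mathcal K')}$ for convex sets $\mathcal K,\mathcal K'$.

Constants $C$ may depend on $p$, on the regular point θ and on the radius $R$ appearing below, but never on ε or δ. Constants $C_d$ depend only on $d$.

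## IV. Sample Complexity Lower Bounds

### A. The optimal constant

For $M\succeq0$, define the cost of collecting the information $M$ by
$$
c(M)=\min\{s\ge0:\ M\preceq sA\text{ for some }A\in\mathcal A\}.
$$
The function $c$ is monotone and positively homogeneous, and it is subadditive because $\mathcal A$ is convex. Identifiability gives $\kappa:=c(I)<\infty$.

For $H\succeq0$ and $M\succ0$, define
$$
G_H(M)=\mathbb P\big(\tfrac12\|M^{-1/2}Z\|_H^2>1\big).
$$
A *plan* is a random positive definite matrix $M$. Our constant is
$$
T_\delta(H)=\inf\big\{\mathbb E\,c(M):\ M\text{ is a plan with }\mathbb E\,G_H(M)\le\delta\big\}.\tag{4}
$$
Note that $T_\delta(0)=0$. Let $t_\delta(H)$ be the same infimum over deterministic $M$. It equals the optimized quantile displayed in the introduction. The next two lemmas are proved in Section VII.

**Lemma 1.** *Let $H\ne0$ and $\delta\in(0,1)$.*

*(i) $G_H$ is nonincreasing in the semidefinite order, and $1-G_H$ is log-concave. Thus $t_\delta(H)$ is the value of a convex program. The function $\delta\mapsto T_\delta(H)$ is its greatest convex minorant.*

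*(ii) Let $\alpha=\inf_A\operatorname{tr}(HA^{-1})$ and $\beta=\inf_A\lambda_{\max}(HA^{-1})$, over positive definite $A\in\mathcal A$. Then*
$$
\max\Big\{\frac{(1-\delta)^2}{2e}\,\alpha,\ \frac{\chi_1^2(\delta)}2\,\beta\Big\}\le T_\delta(H)\le2\alpha+4\beta\log(1/\delta),
$$
*and $T_\delta(H)/\log(1/\delta)\to\beta$ as δ → 0.*

We have $\|H\|\le\beta\le\alpha\le d\kappa\|H\|$. So for $\delta\le1/2$, the constant $T_\delta(H)$ lies between two positive multiples of $\|H\|L$.

**Lemma 2.** *Let $\delta\in(0,1)$, $0<\eta\le1/2$, and $H,H'\succeq0$ with $\|H-H'\|\le\eta$. Then*
$$
T_{(1-\eta)\delta}(H')\le T_\delta(H)+C(1+\|H\|)\,\eta^{1/3}L,
$$
*where $C$ depends only on $d$ and κ.*

### B. The lower bound

**Theorem 1.** *Fix $p$. Let $\varepsilon_n\to0$ and $\delta_n\in(0,1/2]$. Let $\tau_n$ be the stopping time of an $(\varepsilon_n,\delta_n)$-PAC algorithm, which may know $p$.*

*(a) At every regular θ with $H_\theta\ne0$,*
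$$
\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\mu-\theta|\le R\sqrt{\varepsilon_n}}\ \frac{\varepsilon_n\,\mathbb E_\mu[\tau_n]}{T_{\delta_n}(H_\theta)}\ge1 .
$$

*(b) At almost every θ with $H_\theta\ne0$,*
$$
\limsup_{n\to\infty}\ \frac{\varepsilon_n\,\mathbb E_\theta[\tau_n]}{T_{\delta_n}(H_\theta)}\ge1 .
$$

*Proof.* Fix a regular θ with $H=H_\theta\neq0$, fix $\gamma\in(0,1/4)$, and drop the index $n$. Draw the true parameter μ from the prior $\Pi=\mathcal N(\theta,\lambda^{-1}I)$, where $\lambda=\gamma L/\varepsilon$. Put $\rho=z(\gamma\delta)/\sqrt\lambda$. Then $\Pi(|\mu-\theta|>\rho)\le\gamma\delta$ and $\rho^2\le C_\gamma\varepsilon$, where $C_\gamma$ may also depend on γ. Below, ε is smaller than a threshold that does not depend on δ.

*Step 1: a policy is correct only on a small set.* For a policy π, consider the convex set
$$\mathcal K=\{\mu:\ |\mu-\theta|\le\rho,\ \Delta_\mu(\pi)\le\varepsilon\}.$$
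If $w\pm h\in\mathcal K$, then
$$
V(w+h)+V(w-h)-2V(w)=\Delta_{w+h}(\pi)+\Delta_{w-h}(\pi)-2\Delta_w(\pi)\le2\varepsilon .
$$
By (2), every $h\in\frac12(\mathcal K-\mathcal K)$ therefore satisfies $\frac12\|h\|_H^2\le\varepsilon+2\omega(\rho)\rho^2\le(1+\gamma)\varepsilon$. For $\nu=\mathcal N(0,W^{-1})$ and any vector $a$, symmetry and Prékopa's inequality give
$$
\nu(\mathcal K-a)=\sqrt{\nu(\mathcal K-a)\,\nu(a-\mathcal K)}\le\nu\big(\tfrac12(\mathcal K-\mathcal K)\big)\le1-G_H\big((1+\gamma)\varepsilon W\big).
$$

*Step 2: an algorithm defines a plan.* Let $A_t=\sum_{s\le t}\phi_s\phi_s^\top$. Neither the context law nor the algorithm's rules depend on μ. Hence, on each event $\{\tau=t\}$, the posterior of μ is Gaussian with precision $A_t+\lambda I$. Put $M=(1+\gamma)\varepsilon(A_\tau+\lambda I)$. Step 1, applied to $\hat\pi$, and the PAC property give
$$\mathbb E\,G_H(M)\le(1+\gamma)\delta$$
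under the joint law of μ and the observations.

Let $b=\frac12\|H\|z(\gamma\delta)^2$, so that $G_H(bI)\le\gamma\delta$. Let $N=\lceil\kappa b/\varepsilon\rceil$, so that $\varepsilon N\le C_\gamma L$. Set $M'=M$ if $\tau\le N$ and $M'=bI$ otherwise. Then $\mathbb E\,G_H(M')\le(1+2\gamma)\delta$.

*Step 3: the cost of this plan.* Put $\sigma=\min(\tau,N)$ and $\bar A_t=\sum_{s\le t}\mathbb E[\phi_s\phi_s^\top\mid\mathcal F_{s-1}]$. Each summand belongs to $\mathcal A$, so $c(\bar A_\sigma)\le\sigma$. Orthogonality of martingale increments gives $\mathbb E\|A_\sigma-\bar A_\sigma\|_F\le\sqrt N$. On both $\{\tau\le N\}$ and its complement,
$$
c(M')\le(1+\gamma)\varepsilon\big(\sigma+\kappa\|A_\sigma-\bar A_\sigma\|+\kappa\lambda\big).
$$
For small ε we have $\varepsilon\sqrt N\le\gamma L$, and so
$$T_{(1+2\gamma)\delta}(H)\le(1+\gamma)(\varepsilon\,\mathbb E\sigma+2\kappa\gamma L).$$
Lemma 2 with $\eta=2\gamma$ now yields $\varepsilon\,\mathbb E\sigma\ge T_\delta(H)-C\gamma^{1/3}L$, with $C$ independent of γ. Since $\sigma\le N$, every nonempty Borel set $S$ satisfies
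$$
\sup_{\mu\in S}\varepsilon\,\mathbb E_\mu[\tau]\ge T_\delta(H)-\big(C\gamma^{1/3}+C_\gamma\Pi(S^c)\big)L.\tag{5}
$$

*Step 4: conclusion.* For (a), let $S$ be the ball of radius $R\sqrt\varepsilon$ around θ. Markov's inequality gives $\Pi(S^c)\le d/(\gamma R^2)$. Let $n\to\infty$, then $R\to\infty$, then γ → 0.

For (b), write $L_n=\log(e/\delta_n)$. For each integer $j\ge1$ and each $H'$ in a countable dense set of positive semidefinite matrices, define the Borel set
$$
S_{j,H'}=\{\mu:\ \varepsilon_n\mathbb E_\mu[\tau_n]\le T_{\delta_n}(H')-2L_n/j\ \text{ for all }n\ge j\}.
$$
Suppose (b) fails at a regular θ. Then, for some $j$, we have $\varepsilon_n\mathbb E_\theta[\tau_n]\le T_{\delta_n}(H_\theta)-3L_n/j$ for all $n\ge j$. By Lemma 2, choose $H'$ with $|T_\delta(H')-T_\delta(H_\theta)|\le L/j$ for all δ. Then $\theta\in S_{j,H'}$, and every μ in this set satisfies
$$\varepsilon_n\mathbb E_\mu[\tau_n]\le T_{\delta_n}(H_\theta)-L_n/j\qquad(n\ge j).$$
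If θ were a Lebesgue density point of $S_{j,H'}$, then $\Pi(S_{j,H'}^c)$ would tend to 0. This contradicts (5) for small γ. So θ is a point of $S_{j,H'}$ that is not a density point. Such points form a null set, and there are countably many sets $S_{j,H'}$. ∎

*Interpretation.* The term $\beta\log(1/\delta)$ is the cost of excluding the single most confusing direction. The term α is the cost of estimating all relevant directions together. By Theorem 1 and Lemma 1, adaptive sampling and stopping cannot avoid either term.

## V. Algorithm

The algorithm runs pilot stages of increasing size until one passes a test. It then normally performs one main experiment. Every stage and the main experiment use fresh observations.

### A. Sampling rules and least squares

The *design matrix* of a block of rounds is the sum of $\phi\phi^\top$ over that block. We use two sampling rules.

- *Exploration.* Draw a fresh $g\sim\mathcal N(0,I)$ and select $\phi\in\mathsf E_x$ maximizing $|g^\top\phi|$.
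- *Tracking a matrix $A$.* After $s$ tracking rounds with design matrix $W_s$, select $\phi\in\mathsf E_x$ maximizing $\phi^\top(sA-W_s)\phi$.

**Lemma 3.** *(i) Exploration reaches a design matrix $\succeq yI$ within $C(y+1)$ rounds in expectation, where $C$ depends only on $p$.*

*(ii) Suppose $A\succeq0$ has trace at most 1 and lies within Frobenius distance η of $\mathcal A$. Then tracking satisfies $\mathbb E\|sA-W_s\|_F\le\eta s+\sqrt{2s}$.*

Within a block, neither our choice of features nor the length of the block depends on that block's rewards. Conditionally on the features, the least-squares error is therefore exactly $\mathcal N(0,W^{-1})$, where $W$ is the block's design matrix.

### B. Pilot stages

Let $\delta\le1/2$. We assume $\varepsilon\le\varepsilon_0(d)$, a small constant depending only on $d$. For larger ε, run the algorithm with $\varepsilon_0(d)$. Set
$$J=\big\lceil\sqrt{\log(1/\varepsilon)}\,\big\rceil,\qquad \ell=\lceil L\varepsilon^{-7/8}\rceil.$$
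For $k=-J,-J+1,\dots$, define
$$
\gamma_k=2^{-|k|-3},\qquad\lambda_k=2^kL/\varepsilon,\qquad\rho_k=z(\gamma_k\delta)/\sqrt{\lambda_k}.
$$
Since $2^J=\varepsilon^{-o(1)}$, for small enough $\varepsilon_0(d)$ we have
$$
2^{-k}\varepsilon\le\rho_k^2\le C_d(1+|k|)2^{-k}\varepsilon,\qquad(1+|k|)\rho_k\le\varepsilon^{2/5}.\tag{6}
$$

Stage $k$ collects data in two steps.

1. Explore until the design matrix is $\succeq\lambda_kI$, and compute the least-squares estimate $\bar\theta_k$.
2. Observe ℓ further contexts, selecting any experiments and ignoring the rewards.

We write $\hat D_k,\hat{\mathcal A}_k,\hat c,\hat T$ for quantities computed with the empirical law of these ℓ contexts in place of $p$. If that law is not identifiable, $\hat T=\infty$. The tests concern the function
$$
D_k(h)=\Delta_{\bar\theta_k+h}(\pi_{\bar\theta_k}),\qquad|h|\le3\rho_k .
$$
It is nonnegative, vanishes at 0, and differs from $V(\bar\theta_k+h)$ by an affine function.

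Let μ be the true parameter. Call stage $k$ *good* if:

- (G1) $|\bar\theta_k-\mu|\le\rho_k$;
- (G2) $|\hat D_k(h)-D_k(h)|\le\varepsilon^{1/8}(D_k(h)+\varepsilon)$ for all $|h|\le3\rho_k$;
- (G3) when $k<0$, the Hausdorff distance $\eta_k$ between $\hat{\mathcal A}_k$ and $\mathcal A$, in Frobenius norm, is at most $\varepsilon^{1/4}$.

**Lemma 4.** *For every $p$ and μ, conditionally on the earlier stages, stage $k$ is good with probability at least $1-2\gamma_k\delta$.*

The relative error in (G2) is what allows us to learn the curvature of $V$ from $o(L/\varepsilon)$ contexts.

### C. Stopping and decision rules

A stage $k<0$ *passes* if the following three conditions hold.

- (T1) $\max_h\hat D_k(h)\le\varepsilon^{15/16}$.
- (T2) There are $Q_k\succeq0$ and an affine function $f$ with $\max_h|\hat D_k(h)-f(h)-\frac12\|h\|_{Q_k}^2|\le\gamma_k^2\varepsilon/8$. We take the pair with coefficients of least norm.
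- (T3) $\hat T_k:=\hat T_{(1-5\gamma_k)\delta}(Q_k)\le2^{-k/2}L$.

A stage $k\ge0$ *passes* if $\max_h\hat D_k(h)\le\varepsilon/2$.

Let $K$ be the first stage that passes. If $K\ge0$, stop and return $\pi_{\bar\theta_K}$. If $K<0$, write $\gamma=\gamma_K$ and run the **main experiment**:

1. Draw $M$ from a plan with $\mathbb E\,G_{Q_K}(M)\le(1-5\gamma)\delta$ and $\mathbb E\,\hat c(M)\le\hat T_K+\gamma$.
2. Choose $A\in\hat{\mathcal A}_K$ with $M\preceq\hat c(M)A$, and track it for $N=\lceil(1+3\gamma)\hat c(M)/\varepsilon\rceil$ rounds.
3. Explore until the design matrix $W$ of the main experiment satisfies $W\succeq(1+3\gamma)M/\varepsilon+\lambda_KI$.
4. Compute the least-squares estimate $\hat\theta$ from the main experiment, and return $\pi_{\hat\theta}$.

The plan can be chosen measurably. By Carathéodory's theorem and a small enlargement of $M$, it suffices to enumerate finitely supported plans with rational entries and weights.

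**Lemma 5.** *The algorithm is (ε, δ)-PAC for every identifiable $p$. For $\varepsilon\le\varepsilon_0(d)$, it satisfies $\sup_\mu\mathbb E_\mu[\tau]\le CL\varepsilon^{-2}\log(1/\varepsilon)$.*

### D. Sample complexity guarantees

**Theorem 2.** *For every identifiable $p$, every regular θ and every $R\ge0$, the algorithm satisfies*
$$
\sup_{|\mu-\theta|\le R\sqrt\varepsilon}\varepsilon\,\mathbb E_\mu[\tau]\le T_\delta(H_\theta)+o(1)\,L\qquad(\varepsilon\to0),
$$
*where $o(1)$ is uniform over $\delta\in(0,1/2]$.*

If $H_\theta\ne0$, the right side is $(1+o(1))T_\delta(H_\theta)$, which matches both parts of Theorem 1. If $H_\theta=0$, the optimal coefficient of $1/\varepsilon$ is zero. Thus $T_\delta(H_\theta)$ is the exact local minimax constant at every regular parameter, and the best achievable constant at almost every parameter.

## VI. Examples

Let $q_m$ be the greatest convex minorant of $\delta\mapsto\chi_m^2(\delta)$.

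### A. Explicit constants

*Passive learning.* If the logged features have second moment Σ, then $\mathcal A=\{\Sigma\}$. The constant is the convexified upper quantile of $\frac12\|\Sigma^{-1/2}Z\|_{H_\theta}^2$.

*The unit sphere.* Let $\mathsf E=\mathsf D$ be the unit sphere, with $d\ge2$ and $\theta\neq0$. Then $c(M)=\operatorname{tr}M$ and $H_\theta=P/|\theta|$, where $P$ projects onto $\theta^\perp$. By Lemma 1(i), the set $\{M:G_{H_\theta}(M)\le\delta\}$ is convex. Averaging over the orthogonal maps that preserve $P$ reduces the problem to $M=aP+b(I-P)$. Letting $b\to0$ gives
$$
T_\delta(H_\theta)=\frac{d-1}{2|\theta|}\,q_{d-1}(\delta).
$$
For $d=3$, this equals $2\log(1/\delta)/|\theta|$ at every δ.

*Two treatments with covariates* [14]. Let $\mathsf E_x=\mathsf D_x=\{(x,0),(0,x)\}$, with $x$ uniform on the unit sphere of $\mathbb R^m$ and $m\ge2$. Put $b_m=\mathbb E|x_1|$. Then $V(\theta_1,\theta_2)=\frac12b_m|\theta_1-\theta_2|$. Every design has the form $\operatorname{diag}(A_1,A_2)$ with $A_1+A_2=I/m$. Hence $A_1^{-1}+A_2^{-1}\succeq4mI$, with equality for a fair coin. For $\theta_1\neq\theta_2$,
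$$
T_\delta(H_\theta)=\frac{m\,b_m}{|\theta_1-\theta_2|}\,q_{m-1}(\delta).
$$

### B. The exceptional sets are necessary

**Proposition 1.** *Fix $\delta<1/2$.*

*(a) There is a context law with two actions such that every PAC family $(\tau_\varepsilon)$ satisfies $\limsup_{\varepsilon\to0}\log\mathbb E_\theta[\tau_\varepsilon]/\log(1/\varepsilon)\ge2$ on a residual set of parameters.*

*(b) On the unit sphere, for large $d$ and any unit vector $\theta_0$, some PAC family satisfies $\limsup_{\varepsilon\to0}\varepsilon\,\mathbb E_{\theta_0}[\tau_\varepsilon]=O(d^{5/3})$, although $T_\delta(H_{\theta_0})=\Theta(d^2)$.*

## VII. Proofs

### A. Proof of Lemma 1

(i) The variables $\|M^{-1/2}Z\|_H^2$ and $\|H^{1/2}Z\|_{M^{-1}}^2$ have the same law, because their matrices have the same eigenvalues. This proves monotonicity. The map $(v,M)\mapsto v^\top M^{-1}v$ is jointly convex, so Prékopa's theorem gives log-concavity.

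Mixing plans shows that $T_\delta$ is convex in δ, and clearly $T_\delta\le t_\delta$. Conversely, let $\check t$ be the greatest convex minorant of $t$. It is nonnegative and tends to 0 at 1, so it is nonincreasing. By Jensen's inequality, every feasible plan satisfies $\mathbb E\,c(M)\ge\mathbb E\,\check t(G_H(M))\ge\check t(\delta)$.

(ii) For $A\succ0$ in $\mathcal A$, put $B=H^{1/2}A^{-1}H^{1/2}$. By (3),
$$
T_\delta(H)\le\Big(\sqrt{\operatorname{tr}B/2}+\sqrt{\|B\|\log(1/\delta)}\Big)^2 .
$$
This gives $\limsup_{\delta\to0}T_\delta/\log(1/\delta)\le\beta$. Taking $A$ to be the average of near-minimizers for α and β gives the stated upper bound.

If $c(M)=s$, then $G_H(M)\ge\mathbb P(\|Z\|_B^2>2s)$ for some such $B$. In particular, $G_H(M)\ge\mathbb P(\beta Z_1^2>2s)$, which is convex and decreasing in $s$. Jensen's inequality gives $T_\delta\ge\beta\chi_1^2(\delta)/2$. Since $\chi_1^2(\delta)\sim2\log(1/\delta)$, the limit follows. Finally,
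$$
1-G_H(M)\le e^{1/2}\,\mathbb E\,e^{-\|Z\|_B^2/(4s)}=e^{1/2}\det\big(I+B/(2s)\big)^{-1/2}\le\sqrt{2es/\alpha}.
$$
Jensen's inequality gives $1-\delta\le\sqrt{2e\,\mathbb E\,c(M)/\alpha}$ for every feasible plan. ∎

### B. Proof of Lemma 2

For $\gamma\le1/2$, convexity in δ and Lemma 1(ii) give
$$
T_{(1-\gamma)\delta}(H)\le(1-2\gamma)T_\delta(H)+2\gamma T_{\delta/2}(H)\le T_\delta(H)+C\gamma\|H\|L.\tag{7}
$$
Take $\gamma=\sqrt\eta/2$ and $y=\sqrt\eta\,z(\gamma\delta)^2\le C\eta^{1/3}L$. Given $M\succ0$, let $M'=M/(1-\gamma)+yI$ and $u\sim\mathcal N(0,M'^{-1})$. Then
$$
\mathbb P\big(\tfrac12\|u\|_H^2>1-\gamma\big)\le G_H(M),\qquad\mathbb P\big(\tfrac\eta2|u|^2>\gamma\big)\le\gamma\delta .
$$
Since $H'\preceq H+\eta I$, we get $G_{H'}(M')\le G_H(M)+\gamma\delta$. Therefore
$$T_\delta(H')\le\frac{T_{(1-\gamma)\delta}(H)}{1-\gamma}+\kappa y.$$
Apply (7) to $H$ with this γ, and to $H'$ with η in place of γ. ∎

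### C. Proof of Lemma 3

(i) Fix a unit vector $u$. By identifiability, $a_x=\max_{\phi\in\mathsf E_x}|u^\top\phi|$ is positive with positive probability. If $|g-u|<a_x/3$, the selected feature satisfies $|u^\top\phi|\ge a_x/3$. The i.i.d. exploration features thus have a positive definite second moment. By the law of large numbers, some fixed number $N_0$ of rounds gives a design matrix $\succeq I$ with probability at least 1/2. The expected time to reach $yI$ is then at most $2N_0\lceil y\rceil$.

(ii) Put $Y_s=sA-W_s$. The tracking rule attains the support function of $\mathcal A$ at $Y_s$, so
$$\mathbb E\big[\langle Y_s,A-\phi\phi^\top\rangle\mid Y_s\big]\le\eta\|Y_s\|_F.$$
Also $\|A-\phi\phi^\top\|_F^2\le2$. Hence $y_s=(\mathbb E\|Y_s\|_F^2)^{1/2}$ satisfies $y_{s+1}^2\le(y_s+\eta)^2+2$. Induction gives $y_s\le\eta s+\sqrt{2s}$. ∎

### D. Proof of Lemma 4

By (3), condition (G1) fails with probability at most $\gamma_k\delta$.

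For (G2), condition on $\bar\theta_k$. Then $\hat D_k(h)$ averages ℓ i.i.d. variables with mean $D_k(h)$. Each lies in $[0,2|h|]\subseteq[0,6\rho_k]$ and is 2-Lipschitz in $h$. Its variance is at most $6\rho_kD_k(h)$. Bernstein's inequality and (6) give
$$
\mathbb P\Big(|\hat D_k(h)-D_k(h)|>\varepsilon^{1/8}\big(D_k(h)+\tfrac\varepsilon2\big)\Big)\le2\exp\Big(-\frac{\ell\varepsilon^{5/4}}{36\rho_k}\Big)\le2\exp\Big(-\frac{(1+|k|)L}{36\,\varepsilon^{1/40}}\Big).
$$
Take a union bound over an $\varepsilon^2$-net of the ball, which has at most $\varepsilon^{-2d}$ points. Passing from the net to the ball adds at most $6\varepsilon^2\le\varepsilon^{9/8}/2$. So (G2) fails with probability at most $\gamma_k\delta/2$ when $\varepsilon_0(d)$ is small enough.

For (G3), $\eta_k$ is the largest difference between the two support functions over $\|Y\|_F=1$. The variable $\max_{\phi\in\mathsf E_x}\phi^\top Y\phi$ lies in $[-1,1]$ and is 1-Lipschitz in $Y$. Hoeffding's inequality on an $(\varepsilon^{1/4}/4)$-net bounds the failure probability by $2\varepsilon^{-d^2}\exp(-L\varepsilon^{-3/8}/8)$. This is at most $\gamma_k\delta/2$ for $-J\le k<0$. ∎

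### E. Proof of Lemma 5

*Running time.* We always have $\hat D_k\le6\rho_k$. By (6), $K$ is therefore at most a deterministic $k^*$ with $2^{k^*}\le C_d\varepsilon^{-1}\log(1/\varepsilon)$.

Suppose $K=k<0$. After tracking, it suffices to explore until a further $(\|NA-W_N\|+\lambda_k)I$ has been collected. By Lemma 3, given $M$, the main experiment has expected length at most
$$N+C\big(\eta_kN+\sqrt{2N}+\lambda_k+1\big).$$
Use $\sqrt{2N}\le\gamma_kN+1/\gamma_k$, $\varepsilon\le\gamma_k^2$, $\varepsilon\lambda_k=8\gamma_kL$ and $\eta_k\le2$. Averaging over $M$ gives
$$
\varepsilon\,\mathbb E[\text{main length}\mid\text{pilot stages}]\le(1+C\gamma_k+C\eta_k)\hat T_k+C\gamma_kL.\tag{8}
$$
By (T3), this is always at most $C2^{-k/2}L$. Adding the pilot stages, by Lemma 3(i), proves the bound on $\mathbb E_\mu[\tau]$.

*Error when the last stage is good.* If $K\ge0$, then (G1), (G2) and the test give $\Delta_\mu(\pi_{\bar\theta_K})=D_K(\mu-\bar\theta_K)\le\varepsilon$.

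Now consider any good stage $k<0$ satisfying (T1) and (T2). By (G2) and (T1), $|\hat D_k-D_k|\le3\varepsilon^{17/16}\le\gamma_k^2\varepsilon/8$. So there is a quadratic function $q$ with Hessian $Q_k$ such that
$$
|V(w)-q(w)|\le\gamma_k^2\varepsilon/4\qquad\text{whenever }|w-\bar\theta_k|\le3\rho_k.\tag{9}
$$
Suppose $K=k$, and write $\gamma=\gamma_k$ and $u=\hat\theta-\mu$. Given $M$ and the features, $u\sim\mathcal N(0,W^{-1})$. By the stopping rule and Lemma 1(i), the two inequalities
$$
|u|\le\rho_k,\qquad\tfrac12\|u\|_{Q_k}^2\le\frac{\varepsilon}{1+3\gamma}
$$
hold except with probability $\gamma\delta+G_{Q_k}(M)$. The average of this probability over $M$ is at most $(1-4\gamma)\delta$.

When both hold, the points μ, $\hat\theta$ and $\hat\theta+\gamma u$ lie in the ball of (9). The subgradient inequality gives
$$
\Delta_\mu(\pi_{\hat\theta})=V(\mu)-V(\hat\theta)+u^\top m(\pi_{\hat\theta})\le V(\mu)-V(\hat\theta)+\frac{V(\hat\theta+\gamma u)-V(\hat\theta)}\gamma .
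$$
Replacing $V$ by $q$ changes the right side by at most $(2+2/\gamma)\gamma^2\varepsilon/4\le\gamma\varepsilon$. Since $\gamma\le1/3$,
$$
\Delta_\mu(\pi_{\hat\theta})\le\frac{1+\gamma}2\|u\|_{Q_k}^2+\gamma\varepsilon\le\Big(\frac{1+\gamma}{1+3\gamma}+\gamma\Big)\varepsilon\le\varepsilon .
$$

*Total error.* The event $\{K\ge k\}$ is determined before stage $k$. By Lemma 4, some executed stage is bad with probability at most $\sum_k2\gamma_k\delta\,\mathbb P(K\ge k)$. The total error probability is thus at most
$$
\delta\,\mathbb E\Big[\sum_{k\le K}2\gamma_k+(1-4\gamma_K)\mathbf 1\{K<0\}\Big].
$$
The sum is at most $4\gamma_K$ when $K<0$, and at most $3/4$ in all cases. So the error probability is at most δ. ∎

### F. Proof of Theorem 2

Write $H=H_\theta$ and let $|\mu-\theta|\le R\sqrt\varepsilon$. All limits below are uniform in μ and δ. At a good stage, the ball of radius $3\rho_k$ around $\bar\theta_k$ lies within distance $s_k=4\rho_k+R\sqrt\varepsilon$ of θ. By (6), $\sup_k\omega(s_k)\to0$. By (2),
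$$
D_k(h)\le D_k(h)+D_k(-h)\le9\|H\|\rho_k^2+4\omega(s_k)s_k^2.\tag{10}
$$

*Step 1: a certified curvature is accurate.* Consider a good stage $k<0$ satisfying (T1) and (T2). Here $\rho_k^2\ge\varepsilon$ and $s_k\le(4+R)\rho_k$. Comparing second differences at $\bar\theta_k$ in (2) and (9), over $|h|=\rho_k$, gives
$$
\|Q_k-H\|\le\gamma_k^2+4(4+R)^2\omega(s_k)=\gamma_k^2+o(1).
$$
By (G3), $\hat c(I)\le2\kappa$ for small ε. If $M\preceq sA$ with $A\in\mathcal A$, then $M\preceq s\hat A+s\eta_kI$ for some $\hat A\in\hat{\mathcal A}_k$. Hence $\hat c\le(1+2\kappa\eta_k)c$. Lemma 2, with $\eta=5\gamma_k+o(1)\le1/2$, yields
$$
\hat T_k\le T_\delta(H)+\big(C\gamma_k^{1/3}+o(1)\big)L,\tag{11}
$$
uniformly over these $k$.

*Step 2: the pilot ends early.* Fix $k<0$ and suppose that stage $k$ is good. For this fixed $k$, we have $s_k^2=O(\varepsilon)$. By (10) and (G2), $D_k=O(\varepsilon)$ and $|\hat D_k-D_k|=o(\varepsilon)$. Thus (T1) holds for small ε. Expansion (1) shows that (T2) is feasible with the matrix $H$. By (11), $\hat T_k\le CL$, so (T3) holds if $k\le-k_0$, for a constant $k_0$.

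For each fixed $k\le-k_0$, Lemma 4 therefore gives $\mathbb P(K>k)\le\gamma_k$ for all small ε. Since $k$ can be taken arbitrarily negative,
$$
\mathbb P(K\ge j)\to0\qquad\text{for every fixed }j\in\mathbb Z.\tag{12}
$$

*Step 3: the pilot is negligible.* The rounds used only to observe contexts number at most $(J+k^*+1)\ell=o(L/\varepsilon)$. By Lemma 3(i), the expected number of other pilot rounds is at most
$$
\frac{CL}\varepsilon\sum_{k\ge-J}2^k\,\mathbb P(K\ge k).
$$
By (6), (10) and (G2), there is a constant $k_1\ge0$ such that, for small ε, every good stage $k\ge k_1$ passes. Lemma 4 then gives $\mathbb P(K\ge k)\le8^{-(k-k_1)}$ for $k\ge k_1$. By (12) and dominated convergence, the sum tends to 0.

*Step 4: the main experiment.* If stage $K=k<0$ is good, then (8), (11) and (G3) bound ε times its expected length by
$$T_\delta(H)+\big(C\gamma_k^{1/3}+o(1)\big)L.$$
If that stage is bad, the bound is $C2^{-k/2}L$. Stage $k$ is reached and bad with probability at most $\gamma_k\mathbb P(K\ge k)$. Therefore
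$$
\varepsilon\,\mathbb E_\mu[\text{main length}]\le T_\delta(H)+o(1)L+CL\sum_{k<0}\big(\gamma_k^{1/3}+\gamma_k2^{-k/2}\big)\mathbb P(K\ge k).
$$
The weights are summable, so the last sum tends to 0 by (12). Together with Step 3, this proves the theorem. ∎

### G. Proof of Proposition 1

(a) Let $\mathsf E_x=\mathsf D_x=\{0,x\}$, where $p$ has atoms on a dense subset of the unit circle. Take an atom $x$ of mass $w$, a vector $\theta_0\perp x$, and $\theta_\pm=\theta_0\pm3\varepsilon x/w$. No policy is ε-optimal for both $\theta_+$ and $\theta_-$. Each round contributes at most $18\varepsilon^2/w^2$ to their Kullback–Leibler divergence. The data-processing inequality [24] gives
$$\mathbb E_{\theta_+}[\tau_\varepsilon]\ge\frac{w^2\,\mathrm{kl}(1-\delta,\delta)}{18\,\varepsilon^2},$$
where kl is the Bernoulli divergence.

The map $\theta\mapsto\mathbb E_\theta[\tau_\varepsilon]=\sum_{t\ge0}\mathbb P_\theta(\tau_\varepsilon>t)$ is lower semicontinuous. For each $j$, the set of θ with $\mathbb E_\theta[\tau_\varepsilon]>\varepsilon^{-2+1/j}$ for some $\varepsilon<1/j$ is therefore open, and the display shows that it is dense. Intersect these sets over $j$.

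(b) Sample each coordinate vector $N=\lceil d^{2/3}/\varepsilon\rceil$ times, and let $\bar\theta$ be the vector of means. The statistic $Y=N|\bar\theta-\theta_0|^2$ has mean $d+v$ and variance $2d+4v$, where $v=N|\theta-\theta_0|^2$. Return the arm $\theta_0$ if $Y\le d+d^{2/3}$. Otherwise run our algorithm with parameters $(\varepsilon,\delta/2)$.

The loss of the arm $\theta_0$ is $|\theta|-\theta^\top\theta_0\le\frac12|\theta-\theta_0|^2$. If it exceeds ε, then $v\ge2d^{2/3}$. Chebyshev's inequality then bounds the acceptance probability by $O(d^{-1/3})\le\delta/2$, so the procedure is PAC. At $\theta_0$, the test rejects with probability at most $2d^{-1/3}$. By Theorem 2, the limiting constant is at most $d^{5/3}+2d^{-1/3}T_{\delta/2}(H_{\theta_0})=O(d^{5/3})$. ∎

## VIII. Conclusions

We determined the exact coefficient of $1/\varepsilon$ in the sample complexity of policy identification for contextual linear bandits. The result holds for every identifiable context law, every $\delta\le1/2$ and almost every parameter. Not knowing the context law costs nothing to first order.

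The analysis uses Gaussian noise of known variance. It gives no rate for the $o(1)$ term, and we make no claim about running time. Extensions to other reward families, and the exact order at parameters where the Hessian vanishes or does not exist, remain open.
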